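# THE STORAGE–EVALUATION TRADE-OFF FOR SMOOTH CONVEX MINIMIZATION IN EXACT ARITHMETIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider functions of $n$ variables whose Hessian stays within a factor $\gamma>1$ of its positive definite initial value, with no bound on the condition number. One call returns a function value, a gradient and a Hessian-vector product. For fixed $\gamma$ and $32\le s\le n$, a method storing $sn$ real numbers needs $\Theta(n+(n/s)\log(1/\varepsilon))$ calls to reach a small relative accuracy $\varepsilon$. The lower bound holds for all deterministic or randomized methods built from a bounded number of exact arithmetic operations and comparisons, with no linear span assumption. For deterministic methods the second term grows linearly with $\gamma$, provided $n$ and $1/\varepsilon$ exceed a fixed power of $\gamma$.

## 1. Introduction

On a positive definite quadratic, the conjugate gradient method [1] finds the minimum in at most $n$ steps using a few vectors of storage, however ill conditioned the problem may be. Quasi-Newton methods give the same guarantee, and store a matrix. Nazareth and Nocedal [2] showed that termination and small storage both survive inexact line searches. Their motivation came from non-quadratic problems, on which a code such as MINOS [3] gives up its quasi-Newton method when the matrix no longer fits. Many methods with intermediate storage have since been proposed, e.g., [4], [5], [6], and the storage needed to implement a given method with fixed coefficients is characterized in [7]. The underlying question is how many evaluations a shortage of storage must cost once the function is not quadratic.

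Woodworth and Srebro [8] posed a version of this question for non-smooth convex functions, with storage counted in bits. Marsden, Sharan, Sidford and Valiant [9] proved that $n^{1.25-\delta}$ bits force about $n^{1+4\delta/3}$ evaluations. Further bounds appear in [10], [11], [12], and for feasibility problems in [13]. The authors of [9] ask for lower bounds on smooth functions, which would bear on quasi-Newton methods. Bounds in bits do not apply to exact arithmetic, the setting of finite termination, because a real register has infinitely many digits.

In this paper we determine the trade-off in exact arithmetic, for guarantees which, like finite termination, do not depend on the condition number. Let the Hessian stay within a factor $\gamma$ of its initial value, so that $\gamma=1$ gives the quadratics. Let $k$ be the least integer with $2(1-1/\gamma)^k\le\varepsilon$. For $\gamma\ge2$, $k$ is of order $\gamma\log(1/\varepsilon)$. With $sn$ stored numbers, $32\le s\le n$ and $\varepsilon\le2^{-20}$, we show that the number of calls needed is

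$$\Theta\!\left(n+\frac{nk}{s}\right). \tag{1.1}$$

For $1<\gamma\le2$ this holds for randomized methods. For $\gamma>2$ it holds for deterministic methods when $n$ and $1/\varepsilon$ exceed a fixed power of $\gamma$, and for randomized methods to within a factor $O(\gamma)$. Thus the best rate of convergence is proportional to the storage, over the whole range from conjugate gradient to quasi-Newton storage.

The methods may use any bounded number of arithmetic operations and comparisons. They may work coordinate by coordinate, build sparse preconditioners, or form random sketches. We know of no earlier matching bounds for methods of this generality. The results neither imply nor follow from the bounds in bits.

The main contribution is the lower bound (Sections 4 and 5). We hide the useful part of each new gradient beneath a very large component. We then show that in $t$ calls a method can in effect read only $O(st)$ linear functionals of the hidden part, whatever it has stored beforehand. The upper bound (Section 6) combines Nesterov's method with Neuenhofen's short representation of a Krylov basis [14], [15]. Sections 2 and 3 contain definitions and two auxiliary lemmas.

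## 2. Notation

(a) The starting point is $0$. $\mathcal F(\gamma)$ is the class of $C^2$ functions on $\mathbb R^n$ for which $H=\nabla^2f(0)$ is positive definite and
$$\gamma^{-1}H\preceq\nabla^2f(x)\preceq\gamma H\qquad\text{for all }x.$$

(b) $f^*$ is the minimum of $f$. A point $x$ is an *$\varepsilon$-solution* if $f(x)-f^*\le\varepsilon(f(0)-f^*)$. The integer $k$ is as in Section 1.

(c) A *call* at the point $x$, with a vector $v$, returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)v$.

(d) A *method* is a finite tree. Its nodes load real constants, add, subtract, multiply, divide by a number tested to be non-zero, branch on a sign, or make a call. Each leaf returns a point. The tree may depend on $n,s,\gamma,\varepsilon$, and its size is unrestricted. In a *randomized* method the tree and its constants are drawn at random, independently of $f$.

(e) A method has *storage $sn$* if at most $sn$ registers, including $x$ and $v$, are carried across any call. Work space between calls is free, and so is the position in the tree.

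(f) $\mathbb L=\mathbb R((\tau))$ is the field of formal Laurent series, ordered by the sign of the leading coefficient. The *order* of a series is its least exponent. A series is *bounded* if its order is at least $0$, and *infinitesimal* if its order is positive. Zero is both. For bounded $a$, $\bar a$ is the constant term. These notions apply entrywise to vectors and matrices, and coefficientwise to polynomials.

(g) $|x|$ is the Euclidean norm, $\|x\|_A=(x^TAx)^{1/2}$, and $\|g\|_*=\|A^{-1}g\|_A$. Sums of squares have square roots in $\mathbb L$, so Euclidean norms, orthonormal bases and orthogonal projections exist over $\mathbb L$.

## 3. Preliminaries

Two lemmas will be needed. The first says that $M$ linear conditions on a rank one matrix can mostly be met by a bounded correction, whose few row directions are fixed in advance.

**Lemma 1.** *Let $V$ be a subspace of $\mathbb L^n$, let $\Theta:\mathbb L^{r\times n}\to\mathbb L^M$ be linear, and let $u\ge1$. There are bounded $\xi_1,\dots,\xi_u\in V$ with the following property. For every bounded $\xi\in V$ there are a subspace $B\subset\mathbb L^r$ of codimension at most $2M/(u+1)$, and linear maps $b\mapsto b_i$ from $B$ to $\mathbb L^r$, such that*
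$$\Delta(b)=b\,\xi^T+\sum_{i=1}^u b_i\,\xi_i^T \tag{3.1}$$
*satisfies $\Theta(\Delta(b))=0$ and is bounded whenever $b$ is.*

*Proof.* See Appendix 1.

The second rests on the classical fact that a gradient map of deficient rank has flat fibers; see [16].

**Lemma 2.** *Let $\pi$ be a real polynomial on $\mathbb R^n$ whose Hessian has rank at most $\rho$ everywhere, and let $N'$ be a subspace of $\mathbb R^n$. There is an open set $O$ of full measure, and for each $e\in O$ a subspace $L(e)\subset N'$ of dimension at least $\dim N'-\rho-1$, such that*

*(i) $\pi$ is constant on $e+L(e)$;*

*(ii) for every $y\in\mathbb R^n$, the map $S_y(e)=e+\operatorname{proj}_{L(e)}y$ is a volume preserving bijection of $O$, with inverse $S_{-y}$.*

*Proof.* See Appendix 2.

## 4. Basic Relations

Let $n\ge32$ and $r=\lfloor n/2\rfloor$. Let $\mathbb F$ be a countable subfield of $\mathbb R$. Let $C$ be a real $r\times n$ matrix whose entries are algebraically independent over $\mathbb F$. Write $N=\ker C$, and let $P$ be the orthogonal projector onto $N$. For real vectors $w$ and $e$ put
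$$A=I+\tau^{-2}C^TC,\qquad g(w,e)=e+\tau^{-1}C^Tw. \tag{4.1}$$
A large penalty on $Cx$ is also the starting point of [9]. Here the essential term is $\tau^{-1}C^Tw$, which conceals $e$.

We have $A^{-1}=I-C^T(\tau^2I+CC^T)^{-1}C$. Hence, for $g=g(w,e)$, $g'=g(w',e')$ and any $x$ with $\|x\|_A$ bounded,
$$\overline{A^{-1}g}=Pe,\qquad \overline{g^TA^{-1}g'}=e^TPe'+w^Tw',\qquad \overline{g^Tx}=e^T\bar x+w^T\,\overline{Cx/\tau}. \tag{4.2}$$

By algebraic independence, the partial derivatives with respect to the entries $C_{ij}$ extend from $\mathbb F(C)$ to derivations $\partial_{ij}$ of $\mathbb R$ that vanish on $\mathbb F$. Let them act on $\mathbb L$ coefficient by coefficient. For $\Delta\in\mathbb L^{r\times n}$ put $\partial_\Delta=\sum\Delta_{ij}\partial_{ij}$. This is a derivation of $\mathbb L$, it depends linearly on $\Delta$, and
$$\left.\begin{aligned}&\partial_\Delta C=\Delta,\qquad \partial_\Delta\tau=0,\qquad \partial_\Delta\mathbb F=0,\\ &\partial_\Delta a\text{ is infinitesimal if }a\text{ is infinitesimal and }\Delta\text{ is bounded.}\end{aligned}\right\}\tag{4.3}$$
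We can therefore differentiate stored numbers with respect to $C$ without knowing how they were obtained.

Fix $s\ge0$ and an arbitrary $\zeta\in\mathbb L^{sn}$. A *program* starts from an input vector $g$, the entries of $\zeta$, $\tau^{\pm1}$ and elements of $\mathbb F$. It performs a fixed sequence of additions, subtractions, multiplications and *products*. A product multiplies an already computed vector by $C$ or $C^T$.

**Lemma 3.** *Let a program with $p\ge1$ products compute a polynomial $\Phi(g)$, where $(s+1)p\le n/400$. Suppose that $\varphi(w,e)=\Phi(g(w,e))$ has bounded coefficients as a polynomial in $(w,e)$. Then at every real point*
$$\operatorname{rank}\nabla_e^2\bar\varphi\le48(s+1)p.$$

*Proof.* Fix a real point $(w,e)$, and put $g=g(w,e)$ and $F=\nabla^2\Phi(g)$. Then $F=\nabla_e^2\varphi$ is bounded, and $CF=\tau\nabla_w\nabla_e^T\varphi$ is infinitesimal. Put $\rho=48(s+1)p$ and suppose that $\operatorname{rank}\bar F>\rho$.

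*Step 1: a computation linear in its input.* Reverse differentiation [17] gives a program for $\nabla\Phi$ with at most $2p$ products, since each product contributes one transposed product. Call these the *primary* products. Differentiating this program in a direction $a$ gives $Fa$ after at most $2p$ further, *secondary*, products. The vectors entering the secondary products are linear in $a$.

Let $W_0$ be the span of the vectors multiplied by $C$ in the primary products, and let $V=W_0^\perp$. Let $q_1,\dots,q_m$ be, in order, the vectors multiplied by $C$ in the secondary products, and put $q_{m+1}=Fa$.

*Step 2: choice of $a$.* Apply Lemma 1 with $\Theta(\Delta)=(\partial_\Delta\zeta,\partial_\Delta g)$ and $u+1=16(s+1)$. The resulting subspaces $B$ have codimension at most $n/8$. The conditions
$$\xi_i^Tq_j=0\quad(i\le u,\ j\le m+1),\qquad Fa\in V$$
are at most $u(2p+1)+2p\le\rho$ homogeneous linear equations in $a$. Choose $\rho+1$ independent columns of $\bar F$, and a unit solution $a$ supported on the corresponding coordinates. Then $\overline{Fa}=\bar F\bar a\ne0$.

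Put $W_j=W_0+\operatorname{span}(q_1,\dots,q_j)$. Every $\xi_i$ is orthogonal to every $W_j$.

*Step 3: the first nearly null vector.* Call $j$ *critical* if there are a unit vector $x\in W_j\cap V$ and a vector $y\in W_0$ such that $C(x-y)$ is infinitesimal. The index $0$ is not critical. The index $m+1$ is critical, with $x=Fa/|Fa|$ and $y=0$.

Take the least critical $j$, with its $x$ and $y$. Let $\xi\in V$ be the component of $x$ orthogonal to $W_{j-1}$. If $\xi$ were infinitesimal, normalizing $x-\xi\in W_{j-1}\cap V$ would show $j-1$ to be critical. So $\xi$ is bounded and not infinitesimal.

*Step 4: a variation that the computation does not see.* Take $B$ and $\Delta(b)$ from Lemma 1 for this $\xi$. Impose on $b\in B$ the following linear conditions:

- $b\perp CW_j$, which gives at most $4p+1$ equations;
- $\partial_{\Delta(b)}a=0$, which gives at most $\rho+1$ equations;
- $b,b_1,\dots,b_u$ are orthogonal to every vector that is multiplied by $C^T$, which gives at most $4p(u+1)$ equations.

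Together with the codimension of $B$, these number at most
$$n/8+(6+48+64)(s+1)p\le0.42\,n<r.$$
So there is a unit solution $b$. Put $\Delta=\Delta(b)$ and $\partial=\partial_\Delta$.

The derivation $\partial$ annihilates $\zeta$, $g$, $a$ and all constants. By induction it annihilates everything computed up to and including $q_j$. Indeed, arithmetic operations preserve this property. For a product with $C^T$ we have $\partial(C^Tq)=\Delta^Tq=0$ by the third condition. For an earlier product with $C$ we have $q\in W_{j-1}$, so $\partial(Cq)=\Delta q=0$.

Thus $\partial$ annihilates a spanning set of $W_j$, and so $\partial(x-y)\in W_j$. Using $b\perp CW_j$ and (3.1),
$$b^T\partial\big(C(x-y)\big)=b^T\Delta(x-y)+b^TC\,\partial(x-y)=\xi^T\xi .$$
The left side is infinitesimal by (4.3), and the right side is not. This is a contradiction. $\square$

## 5. Implications

We use $C^2$ functions of the form
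$$f(x)=\Psi\big(x^TAx,\ g_0^Tx,\dots,g_j^Tx\big),\qquad g_i=g(w_i,e_i), \tag{5.1}$$
where $\Psi$ is piecewise polynomial, with finitely many pieces and all defining data in $\mathbb F$.

A method can be run on such a function over the ordered field $\mathbb R(\tau)\subset\mathbb L$. The run tests the signs of finitely many rational functions of $\tau$. It therefore coincides with the real run for all sufficiently small real $\tau>0$. We treat the returned point as the point of one more call, repeated if necessary.

Fix a deterministic method with storage $sn$ and constants in $\mathbb F$. Fix a node at which it is about to make a call, and register contents $\zeta\in\mathbb L^{sn}$. Fix also $\Psi$ and $g_0,\dots,g_{j-1}$, with the entries of their $w_i,e_i$ in $\mathbb F$. Put
$$t=\left\lfloor\frac{n}{1600(s+1)}\right\rfloor. \tag{5.2}$$
For real $(w,e)$, continue the run with $g_j=g(w,e)$. Let $x^0,\dots,x^t$ be the points of this call and of the next $t$ calls. At the first call of a method all registers lie in $\mathbb F$, so there we may take $s=0$.

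**Lemma 4.** *Almost all of $\mathbb R^r\times\mathbb R^n$ is covered by finitely many disjoint open sets $\Omega$. Each has a real polynomial $\pi(w,e)$, with no zero on $\Omega$, such that*

*(i) $\operatorname{rank}\nabla_e^2\pi\le n/8$ everywhere;*

*(ii) each $x^l$ is bounded either everywhere or nowhere on $\Omega$, and in the first case $\bar x^l$ is continuous on $\Omega$;*

*(iii) if $(w,e)\in\Omega$ and $\pi(w,\cdot)$ is constant on a line through $e$, then $(w,e')\in\Omega$ for all $e'$ on that line, and the $\bar x^l$ that exist are constant along it.*

*Proof.* The point $x^0$ is already fixed, so for $t=0$ we take $\pi=1$. Let $t\ge1$.

Given $g_j$, a call can be simulated by arithmetic, sign tests and four products. The products $Cx$ and $Cv$ give all the scalars needed. By (4.1), each of $\nabla f(x)$ and $\nabla^2f(x)v$ then needs one product with $C^T$. So $x^0,\dots,x^t$ are computed by a finite tree with $4t$ products on each path.

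Consider a path that is followed for some real $(w,e)$. Represent each quantity on it by a numerator and a denominator, clearing denominators before each product. All of these are polynomials in $g_j$, computed by one program with $4t$ products, and no denominator is the zero polynomial.

Multiply each non-zero one by a power of $\tau$ so that, as a polynomial in $(w,e)$, its coefficients are bounded and not all infinitesimal. Let $\varphi$ be the product of the results, and let $\pi=\bar\varphi$. Then $\pi\ne0$, and Lemma 3 with $p=4t$ gives (i).

Where $\pi\ne0$, each quantity on the path is either identically zero or has an order independent of $(w,e)$. In the latter case its leading coefficient is a quotient of two factors of $\pi$. Let $\Omega$ be the set of points with $\pi\ne0$ at which the path is followed. Since signs are decided by leading coefficients, $\Omega$ is a union of components of $\{\pi\ne0\}$, and (ii) holds. If $\pi$ is a non-zero constant on a line, so is each of its factors, which gives (iii).

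The sets $\Omega$ of different paths are disjoint. They cover every point at which none of the polynomials $\pi$ vanishes. $\square$

**Lemma 5.** *Let $\theta=2^{-8}$, $a\in\mathbb R^n$, and let $R,\lambda>0$ be real. Let $w$ have a density, and let $e$ be independent of $w$ and uniform on $\Sigma=\{e:|e|\le1,\ |a^Te|\le R\}$. The probability that some $x^l$ is bounded and satisfies*
$$|\bar x^l-a-\lambda Pe|\le\theta\lambda \tag{5.3}$$
*is at most $1/10$.*

*Proof.* Fix $l$, and fix $w$ outside a null set. For each $\Omega$ apply Lemma 2 to $\pi(w,\cdot)$, with $N'=N\cap a^\perp$. Then $\dim L(e)\ge3n/8-2\ge n/4$. By Lemma 4(iii), the maps $S_y$ for the different $\Omega$ combine into one volume preserving bijection of a set of full measure. This bijection leaves $\bar x^l$ and $a^Te$ unchanged.

Let $E$ consist of the points of this set that lie in $\Sigma$ and satisfy (5.3). Let $y$ be uniform in the unit ball of $\mathbb R^n$. Then $S_yE\subset2\Sigma$.

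For fixed $e'$, the event $S_{-y}e'\in E$ confines $\operatorname{proj}_{L(e')}y$ to a ball of radius $\theta$, because $L(e')\subset N$. The product of the unit balls of $L(e')$ and $L(e')^\perp$ lies in the ball of radius $\sqrt2$. So this event has probability at most $2^{n/2}\theta^{n/4}$. Hence
$$\operatorname{vol}E=\mathbb E_y\operatorname{vol}(S_yE)\le2^{n/2}\theta^{n/4}\,2^n\operatorname{vol}\Sigma=2^{-n/2}\operatorname{vol}\Sigma .$$
Finally $(t+1)2^{-n/2}\le1/10$. $\square$

**Theorem 1.** *There is an absolute constant $K$ with the following property. Let $32\le s\le n$ and $0<\varepsilon\le2^{-20}$. A method with storage $sn$ that makes at most $T$ calls satisfies*
$$T\ge\frac1K\left(n+\frac{nk}{s}\right)$$
*in each of these cases:*

*(i) $1<\gamma\le2$, and the method, possibly randomized, returns an $\varepsilon$-solution with probability at least $1/2$ for every $f\in\mathcal F(\gamma)$;*

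*(ii) $\gamma>2$, $\gamma^K\le\min(n,1/\varepsilon)$, and the method is deterministic and returns an $\varepsilon$-solution for every $f\in\mathcal F(\gamma)$.*

*Proof.* We repeatedly alter a function inside a shrinking region, a device that goes back to [18]; see [19, Appendix A.3] for a smooth version. A *core* of $f$ is an ellipsoid $\mathcal E=\{x:\|x-z\|_A\le R\}$ on which $f=\frac12\|x-z\|_A^2+\text{const}$. We always have $R\in\mathbb F$, and $Az$ is an $\mathbb F$-linear combination of the $g_i$. The estimates below hold both over $\mathbb L$ and for all sufficiently small real $\tau>0$.

Fix a non-increasing $C^2$ piecewise polynomial $\chi$ with rational data, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[\frac34,\infty)$. Given a core, choose a rational $\beta$ with $|\beta-z^TAz|<R^2/8$, and put
$$\omega(x)=\chi\big((x^TAx-2(Az)^Tx+\beta)/R^2\big).$$
This has the form (5.1). It equals $1$ for $\|x-z\|_A\le R/2$, and vanishes near every point outside $\mathcal E$. Measured in the $A$-norm, its first and second derivatives are at most $K_0/R$ and $K_0/R^2$, for an absolute integer $K_0\ge1$.

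Suppose that $\|\nabla h\|_*\le G$ everywhere and $|h(z)|\le GR$. The product rule then gives
$$-\frac{4K_0G}{R}A\ \preceq\ \nabla^2(\omega h)-\omega\nabla^2h\ \preceq\ \frac{4K_0G}{R}A. \tag{5.4}$$

Choose a rational vector $g_0$ with $2<|Pg_0|<3$, and let $f_0=\frac12x^TAx-g_0^Tx$. Its core $\mathcal E_0$ has center $A^{-1}g_0$ and radius $1$. All later cores lie in $\mathcal E_0$, on which $1<\|x\|_A<4$.

*Case (i).* Let $C$ have independent Gaussian entries. The data $C,w_1,e_1,w_2,e_2,\dots$ below have a joint density and are independent of the method. Condition on the method's random choices. At stage $j$, let $\mathbb F$ be generated by $\gamma$, the method's constants and the entries of $w_i,e_i$ for $i<j$. Almost surely the entries of $C$ are algebraically independent over $\mathbb F$.

Put $\eta=(1-1/\gamma)/(8K_0)\le1/16$. Suppose that $f_{j-1}$ has the core $\mathcal E_{j-1}$, with center $z$ and radius $R$. Draw $w_j$ uniformly from $\{|w|\le R/8\}$, and $e_j$ uniformly from $\{|e|\le1,\ |\bar z^Te|\le R\}$. Put
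$$f_j(x)=f_{j-1}(x)-\eta R\,\omega(x)\,g_j^Tx .$$
By (4.2), $\|g_j\|_*<2$ and $|g_j^Tz|<2R$. So (5.4), with $G=2\eta R$, shows that the Hessian stays between $A/\gamma$ and $\gamma A$. It equals $A$ at $0$. Hence $f_j\in\mathcal F(\gamma)$ for small real $\tau$. Also $f_j$ has a core $\mathcal E_j$ with center $z+\eta RA^{-1}g_j$ and radius $\theta\eta R$, since $\omega=1$ there.

Let $J\ge0$ be the largest integer with $(\theta\eta)^{2J}>32\varepsilon$, and let $f=f_J$. Since $\log(1/\theta\eta)=O(\log\frac{\gamma}{\gamma-1})$, we have $k=O(J+1)$. Now $f(0)-f^*\le16$, while by convexity $f-f^*\ge\frac12(\theta\eta)^{2J}$ outside $\mathcal E_J$. So every $\varepsilon$-solution lies in $\mathcal E_J$.

Run the method over $\mathbb L$, and let $T_j$ be the index of its first call in $\mathcal E_j$. Before call $T_{j-1}$ the answers are those of $f_{j-1}$, so the state at that call does not depend on $w_j,e_j$. Before call $T_j$ the answers are those of $f_j$.

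Call stage $j$ *short* if $T_{j-1}<\infty$ and $T_j\le T_{j-1}+t$. By (4.2), a point of $\mathcal E_j$ satisfies (5.3) with $a=\bar z$, $\lambda=\eta R$ and $e=e_j$. By Lemma 5, each stage is short with probability at most $1/10$. If $J\ge1$, then with probability at least $4/5$ fewer than $J/2$ stages are short, and in that event $T_J>1+J(t+1)/2$.

Suppose that $J\ge1$ and $T\le J(t+1)/2$. Then the returned point misses $\mathcal E_J$ with probability at least $4/5$. For each such outcome it also misses $\mathcal E_J$ for all sufficiently small real $\tau$. We can therefore fix one real $\tau$ for which, with probability at least $3/4$, $f\in\mathcal F(\gamma)$ and the method fails. Some fixed $f\in\mathcal F(\gamma)$ then makes it fail with probability at least $3/4$, contrary to hypothesis. Thus
$$T\ge J(t+1)/2 . \tag{5.5}$$

Next take the quadratic $\frac12x^TAx-g(w,e)^Tx$, with $w$ and $e$ uniform in unit balls. An $\varepsilon$-solution has $\|x-A^{-1}g\|_A^2\le4\varepsilon$, so $|\bar x-Pe|\le\theta$. Apply Lemma 5 at the first call, with $s=0$, $a=0$ and $\lambda=1$, and pass to a real $\tau$ as before. This gives $T>n/1600$. Together with (5.2), (5.5) and $k=O(J+1)$, it proves (i).

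*Case (ii).* Since $\mathcal F(2)\subset\mathcal F(\gamma)$, case (i) supplies the term $n$, and the whole bound if $\gamma<130$. So let $\kappa=\lfloor\gamma/65\rfloor\ge2$. Let $\mathbb F$ be generated by the method's constants, and fix $C$ as in Section 4. All $w_i,e_i$ will be rational.

We first raise the Hessian at the starting point. Add $\psi(x^TAx)$ to $f_0$, where $\psi(0)=0$ and
$$2\psi'(Q)=\frac\kappa I\sum_{i=1}^I\chi(2^iQ).$$
The derivatives of the summands have disjoint supports, so $-\frac12\le4Q\psi''(Q)\le0$ for a large integer $I$. The Hessian now lies between $A/2$ and $(1+\kappa)A$, and equals $(1+\kappa)A$ at $0$. The ellipsoid $\mathcal E_0$ is still a core.

Each stage inserts a chain of the kind used in [20], [21]. Put
$$m=\lceil\kappa\ln\kappa\rceil,\quad q=1-\frac1\kappa,\quad \lambda_i=q^i-q^{m+1},\quad a_i=\frac{q^{i-1}}{\kappa^2},\quad \delta=\frac1{100m\kappa^4}.$$
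Let $y_i^*=\lambda_i-\lambda_{i+1}=q^i/\kappa$ for $1\le i\le m$. Then $y_{i-1}^*-y_i^*=a_i\ge\kappa^{-4}$ for $2\le i\le m$. Also $y_m^*\ge\kappa^{-4}$ and $\sum y_i^*\le1$.

Fix a $C^2$ piecewise polynomial $\phi$ with rational data such that $0\le\phi''\le8$, $\phi=0$ on $(-\infty,\frac14]$, and $\phi'=1$ on $[\frac12,\infty)$.

Suppose that the current function $f$ has a core $\mathcal E$, with center $z$ and radius $R$, which contains no point called so far. Put $\sigma=R/(32K_0m)$. For new vectors $g_1,\dots,g_m$ (numbered within the stage), put $y_i=g_i^Tx/\sigma$ and
$$h_i(x)=\sigma^2\Big[-\lambda_1y_1+\sum_{l=2}^i\lambda_la_l\,\phi\Big(\frac{y_{l-1}-y_l}{a_l}\Big)\Big].$$
The stage consists of $m$ groups of $t+1$ calls. The $i$-th group is answered with $f+\omega h_i$. We claim that $g_i$ can be chosen at the start of this group so that
$$\left.\begin{aligned}&|g_i^TA^{-1}g_i-1|<\delta,\qquad |g_i^TA^{-1}g_l|<\delta\quad(1\le l<i),\\&|y_i|<\delta\ \text{ at }z\text{ and at every point of }\mathcal E\text{ called in groups }1,\dots,i.\end{aligned}\right\}\tag{5.6}$$

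To see this, apply Lemma 4 at the start of the group. Let $N'$ consist of the vectors of $N$ orthogonal to $\bar z,e_1,\dots,e_{i-1}$. There are arbitrarily small pairs $(w,e^0)$ that lie in some $\Omega$ and have $e^0\in O$, where $O$ comes from Lemma 2 for $\pi(w,\cdot)$ and $N'$. Take such a pair.

The vectors of $L(e^0)$ orthogonal to all the existing $\bar x^l(w,e^0)$ form a space of dimension at least $3n/8-m-t-2\ge n/4$. A random unit vector $v$ in this space has $|v^Ty|>n^{-1/4}|y|$ with probability at most $2\exp(-\sqrt n/8)$, for any fixed $y$. At most $n^2$ points were called in the earlier groups of the stage. Since $n\ge\gamma^K$ with $K$ large, some such $v$ satisfies
$$|v^T\bar x|=|v^T(\bar x-\bar z)|\le Rn^{-1/4}<\delta\sigma/2$$
at all those points that lie in $\mathcal E$.

By Lemma 4(iii), $(w,e^0+v)$ lies in $\Omega$ and produces the same $\bar x^l$, which are orthogonal to $v$. By Lemma 4(ii), a sufficiently close rational pair $(w_i,e_i)$ gives $|v^T\bar x^l|<\delta\sigma/2$. For $x\in\mathcal E$, (4.2) gives
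$$\big|\overline{g_i^Tx}\big|\le|v^T\bar x|+4\big(|e_i-v|+|w_i|\big).$$
The last term is as small as we please. This proves the second line of (5.6), and the first follows from (4.2).

By (5.6), the terms of $h_m$ with $l>i$ vanish near every point of $\mathcal E$ called in group $i$. So all answers given so far are those of $f+\omega h_m$, which becomes the current function.

The Gram matrix $(g_i^TA^{-1}g_l)$ has norm at most $2$. Hence $\|\nabla h_m\|_*\le2\sigma\sqrt m$. Since $\lambda_l/a_l\le\kappa^2$, also $0\preceq\nabla^2h_m\preceq64\kappa^2A$. Moreover $|h_m(z)|\le\sigma^2$, so (5.4) applies with error at most $A/4$. The Hessian therefore lies everywhere between $A/2$ and $65\kappa^2A$, and the function is in $\mathcal F(\gamma)$ for small real $\tau$.

Let $z'=z+\sigma\sum y_i^*A^{-1}g_i$ and $R'=\delta\sigma$. If $\|x-z'\|_A\le R'$, then $\omega(x)=1$ and $|y_i-y_i^*|\le4\delta$ for all $i$. Every argument of $\phi$ then exceeds $\frac12$, so
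$$h_m=-\sigma^2\sum y_i^*y_i+\text{const}.$$
Thus $z'$ and $R'$ define a new core inside $\mathcal E$. It contains no point called so far, since $y_m>\delta$ on it.

Each stage takes $m(t+1)$ calls and reduces the radius by a factor $\kappa^{O(1)}$. Also $f(0)-f^*=O(\kappa^2)$. Since $\varepsilon\le\gamma^{-K}$, we can complete $\Omega(\log(1/\varepsilon)/\log\kappa)$ stages while every $\varepsilon$-solution still lies in the last core. Passing to a small real $\tau$ gives
$$T=\Omega\big(\kappa\log(1/\varepsilon)\,(t+1)\big)=\Omega(nk/s).\qquad\square$$

N.B. For any $\gamma>2$, case (i) applied to $\mathcal F(2)$ gives the bound for randomized methods to within a factor $O(\gamma)$, with no further condition on $n$ or $\varepsilon$.

## 6. Algorithms

We now show that the lower bound is attained. Let $H=\nabla^2f(0)$, so that a product with $H$ costs one call. In the $H$-norm, $f$ has condition number at most $\gamma^2$. Nesterov's iteration
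$$x_0=y_0=0,\qquad x_{i+1}=y_i-\gamma^{-1}H^{-1}\nabla f(y_i),\qquad y_{i+1}=x_{i+1}+\frac{\gamma-1}{\gamma+1}(x_{i+1}-x_i) \tag{6.1}$$
therefore satisfies $f(x_i)-f^*\le2(1-1/\gamma)^i(f(0)-f^*)$; see [20, Section 2.2]. So it is enough to solve $k$ successive systems with the matrix $H$.

For one system $Hx=c$ with $c\ne0$, the three term recurrence (cf. [1], [22]) is
$$d_1=c,\qquad \alpha_j=d_j^THd_j,\qquad d_{j+1}=Hd_j-\frac{|Hd_j|^2}{\alpha_j}d_j-\frac{\alpha_j}{\alpha_{j-1}}d_{j-1}, \tag{6.2}$$
with the last term omitted for $j=1$. It generates conjugate directions, at one product each, until $d_{m+1}=0$. We call this a *run* of length $m$. Its directions span an invariant subspace of $H$. The solution $\sum_j(d_j^Tc/\alpha_j)d_j$ can be accumulated in one vector, as the correction is in [2].

The tridiagonal structure, which also appears in [2, Lemma 3], lets us reuse all the directions while storing few of them. This observation is due to Neuenhofen [14], [15], and a related construction appears in [23].

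Put $\ell=\lceil4n/s\rceil$, and store only $d_1,d_{\ell+1},d_{2\ell+1},\dots$ from each run, together with the scalars in (6.2). By (6.2), $H^id_j$ equals $d_{j+i}$ plus a combination of earlier directions of the same run, provided $j+i\le m$.

Let $D$ contain all directions of the runs kept so far. Let $Z$ contain, in the corresponding order, the vectors $H^id_j$ with $d_j$ stored, $0\le i<\ell$ and $j+i\le m$. Then $Z=DU$, where $U$ is unit upper triangular and is determined by the stored scalars.

The vector $Z^Tb$ consists of inner products of the stored directions with $b,Hb,\dots,H^{\ell-1}b$, so it costs $\ell-1$ products. Any combination of the columns of $Z$ costs $\ell-1$ products by Horner's rule. Neither $D$ nor $Z$ is formed. The columns of $U$ can be regenerated one at a time in $O(n)$ work space.

With $\alpha=\operatorname{diag}(\alpha_j)$, each system $Hx=b$ is solved as follows.
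$$\left.\begin{aligned}&1.\ \text{Compute }x'=ZU^{-1}\alpha^{-1}U^{-T}Z^Tb=D\alpha^{-1}D^Tb,\text{ and }c=b-Hx'.\\&2.\ \text{If }c\ne0,\text{ add }H^{-1}c\text{ to }x'\text{ by a run of (6.2).}\\&3.\ \text{Keep that run if its length is at least }\ell,\text{ and otherwise discard it.}\end{aligned}\right\}\tag{6.3}$$

**Theorem 2.** *Let $32\le s\le n$, $\gamma>1$ and $0<\varepsilon<1$. The deterministic method (6.1), (6.3) has storage $sn$. It returns an $\varepsilon$-solution for every $f\in\mathcal F(\gamma)$ after at most $n+15nk/s$ calls.*

*Proof.* Suppose inductively that the columns of $D$ are conjugate and span an invariant subspace. Step 1 gives $D^Tc=0$. The orthogonal complement of that subspace is also invariant, so the new run lies in it and is conjugate to $D$. This maintains the hypothesis, and shows that the kept runs have total length at most $n$.

Apart from kept runs, an iteration uses one gradient, at most $2\ell-1$ products in Step 1, and fewer than $\ell$ in a discarded run. The total is at most $n+3\ell k\le n+15nk/s$.

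A kept run of length $m$ stores $\lceil m/\ell\rceil\le2m/\ell$ directions. Including the run in progress, at most $2n/\ell+1\le s/2+1$ directions are stored. Ten working vectors and $5n$ scalars suffice for everything else, and $s/2+16\le s$. $\square$

Theorems 1 and 2 together give (1.1).

These results concern exact arithmetic. The basis $Z$ can be very ill conditioned, and we make no claim about the stability of (6.3); practical remedies are discussed in [15]. In Theorem 1 the parameter $\tau$, and hence the condition number, depends on the method. The theorem therefore limits guarantees that are independent of conditioning, and does not address a prescribed condition number. We have not treated methods that take square roots, nor determined the dependence on large $\gamma$ for randomized methods.

## APPENDIX 1

**Proof of Lemma 1**

For $\xi\in V$ let $\Theta_\xi$ be the $M\times r$ matrix of the map $b\mapsto\Theta(b\xi^T)$. Consider the block matrix
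$$\big(\Theta_{\xi_0},\ \Theta_{\xi_1},\ \dots,\ \Theta_{\xi_u}\big).$$
Its minors are polynomials over $\mathbb L$ in the coordinates of $\xi_0,\dots,\xi_u$, taken in a fixed orthonormal basis of $V$.

At a bounded point, the order of a non-zero polynomial equals the least order of its coefficients, unless the constant terms of the coordinates lie on a certain real hypersurface. Call a bounded tuple *regular* if it avoids these hypersurfaces for all non-zero minors. Each minor then has the same order at all regular tuples.

Among the non-zero minors of largest size, select one of least order. (If there is none, the lemma is trivial.) By Cramer's rule, at every regular tuple each column is a combination of the selected columns with bounded coefficients. At most $M$ columns are selected, so some block contains at most $M/(u+1)$ of them. Renumber so that this is block $0$.

Take the relations that express the unselected columns of block $0$. Their block $0$ parts contain an identity matrix in the unselected positions. They therefore span a subspace $B(\xi_0)\subset\mathbb L^r$ of codimension at most $M/(u+1)$. On this subspace they define linear maps $b\mapsto b_i$, taking bounded vectors to bounded vectors, with
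$$\Theta\Big(b\,\xi_0^T+\sum_{i=1}^ub_i\,\xi_i^T\Big)=0. \tag{A.1}$$

Now fix $\xi_1,\dots,\xi_u$ from one regular tuple. A bounded $\xi_0$ completes them to a regular tuple unless its constant terms lie on a real hypersurface. So any bounded $\xi\in V$ can be written as $\xi'-\xi''$, with both $\xi'$ and $\xi''$ giving regular tuples. Put $B=B(\xi')\cap B(\xi'')$ and subtract the two relations (A.1). $\square$

## APPENDIX 2

**Proof of Lemma 2**

Write $X(e)=\nabla^2\pi(e)$, and put
$$L(e)=\ker X(e)\ \cap\ \nabla\pi(e)^\perp\ \cap\ N'.$$
Let $O$ be the set on which both $\ker X(e)$ and $L(e)$ have their least dimension. Its complement is a proper algebraic subset, and $\operatorname{proj}_{L(e)}$ is smooth on $O$.

Let $e\in O$. By the constant rank theorem, $\nabla\pi$ maps a neighborhood of $e$ onto a submanifold, whose tangent space at $\nabla\pi(e')$ is the range of $X(e')$. This range is therefore constant on the local fiber through $e$. By symmetry of $X$, so is $\ker X(e')$, which is the tangent space of the fiber. Hence the fiber is open in $e+\ker X(e)$.

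Since $\nabla\pi$ is polynomial, it is constant on all of $e+\ker X(e)$. As $L(e)\perp\nabla\pi(e)$, this proves (i).

Fix $y$, let $v(e)=\operatorname{proj}_{L(e)}y$, and let $v'$ be the Jacobian of $v$ at $e$. The subspace $L$ is constant on the local fiber, so $v'$ annihilates $\ker X(e)$. Differentiating the identity $\nabla\pi(e+\lambda v(e))=\nabla\pi(e)$ gives
$$X(e+\lambda v(e))\,(I+\lambda v')=X(e). \tag{A.2}$$
This is polynomial in $\lambda$, so it also holds for complex $\lambda$.

If $(I+\lambda v')x=0$, then $X(e)x=0$ by (A.2). Hence $v'x=0$, and so $x=0$. The polynomial $\det(I+\lambda v')$ thus has no complex root, and is identically $1$.

Taking $\lambda=1$ in (A.2),
$$\ker X(S_ye)=(I+v')\ker X(e)=\ker X(e).$$
Also $\nabla\pi(S_ye)=\nabla\pi(e)$. Therefore $S_ye\in O$ and $L(S_ye)=L(e)$, so $S_{-y}$ is the inverse of $S_y$. Its Jacobian determinant is $1$, which proves (ii). $\square$
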